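# Successive Refinement for a Viewer with Memory: The Exact Common Randomness Cost of Beating the 3 dB Perception Loss for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In progressive compression, a viewer sees several reconstructions of one source in turn. Yang, Liu, Yuan and Zhou recently solved the two-stage problem in which each reconstruction, taken alone, has exactly the distribution of the source block. We require each reconstruction to be indistinguishable from the source even to a viewer who remembers the earlier ones. For a memoryless Gaussian source under squared error, this is possible at zero common randomness rate with twice the distortion-rate function at every stage, a loss of 3 dB. We determine the exact common randomness rate needed to reach any distortion targets at or below this baseline, for any number of stages and any strictly increasing rates. For a viewer without memory, the cost is the largest of the single-stage costs. With memory, it is at least their sum. The same formula gives the high-resolution limit for every real memoryless source with finite variance and finite differential entropy. For finite sources and distortion measures that vanish on the diagonal, memory destroys successive refinability at every nontrivial pair of distortion levels, even with unlimited common randomness.

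## I. Introduction

Rate-distortion theory measures how close a reconstruction is to the source. Rate-distortion-perception (RDP) theory, introduced by Blau and Michaeli [2], also asks whether the reconstruction looks like a sample of the source. Its most demanding form, strong-sense perfect perception, requires the reconstructed block to have exactly the distribution of the source block.

Under this requirement, randomness shared by the encoder and the decoder becomes a resource. We call it the *seed*. Without a seed, perfect perception doubles the optimal mean squared error [2], [3], [5]. Saldi, Linder and Yüksel [4] and Wagner [5] characterized the point-to-point tradeoff among rate, distortion and seed rate. For a Gaussian source at high rate, a large seed removes almost all of the 3 dB loss.

Progressive transmission is modeled by successive refinement (SR) [6], [7]. Zhang *et al.* [8] introduced perception constraints into SR. Yang, Liu, Yuan and Zhou [1] then found the two-stage region for finite sources under strong-sense perfect perception, with a limited or an unlimited seed. They also showed that, with an unlimited seed, a Bernoulli source remains successively refinable under Hamming distortion. Their model tests each reconstruction in isolation, so all stages can reuse one seed.

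A person watching a progressive stream, however, has seen the preview when the refinement arrives. The preview carries information about both the source and the seed. We therefore ask that, at each stage, a viewer who remembers all earlier reconstructions be unable to tell the current one from the original. Constraints of this form were introduced for video by Salehkalaibar *et al.* [9], under the name self-adaptive perception, and were studied further by Stavrou and He [10]. Both works leave the seed unconstrained. Hamdi, Wagner and Gündüz [11] treat a limited seed when realism is tested jointly with memoryless side information. In our problem, the viewer's side information is produced by the code. It need not be memoryless, and it can expose the codewords.

This paper determines the minimum seed rate for a Gaussian source under squared error, for any number of stages, whenever no distortion target exceeds the 3 dB baseline. The converse tracks the entropy power of the source given the viewer's history. It bounds this quantity using hypercontractivity and optimal transport, with no assumption on the structure of the code. The achievability proof uses a superposition code that concedes its upper layers to the viewer and hides its lower layers, with a boundary that moves from stage to stage. We also prove that the formula holds at high resolution for all real sources with finite variance and finite differential entropy. Finally, we show that the successive refinability found in [1] does not survive a viewer with memory.

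## II. Problem Formulation and Definitions

### Notation

Logarithms are natural, and $[L]:=\{1,\dots,L\}$. Boldface denotes a block of length $n$. Superscripts collect stages or layers, so that $\mathbf Y^j=(\mathbf Y_1,\dots,\mathbf Y_j)$, and $\mathbf Y^0$ is empty. We write $\overset{d}{=}$ for equality in distribution and TV for total variation distance. The conditional entropy power of $\mathbf Z\in\mathbb R^n$ given $T$ is
$$
\mathsf N(\mathbf Z|T):=\frac{1}{2\pi e}\exp\Big(\frac2n h(\mathbf Z|T)\Big).
$$

### A. Problem Formulation

The source block $\mathbf X$ is i.i.d. with distribution $P_X$. Either the alphabet is finite and the distortion measure $\Delta$ takes values in $[0,\Delta_{\max}]$, or the source is real with finite variance and $\Delta(x,y)=(x-y)^2$. The block distortion $\Delta^{(n)}$ is the average of $\Delta$ over the $n$ coordinates.

The encoder produces $L$ messages. After the $j$-th message arrives, the receiver displays a block $\mathbf Y_j$ over the source alphabet. The viewer knows the code and remembers the displayed blocks, but sees neither the messages nor the seed.

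### B. Definitions

**Definition 1.** An $(n,M_1,\dots,M_L,M_{\rm c})$-code has a seed $K$, uniform on $[M_{\rm c}]$ and independent of $\mathbf X$. A stochastic encoder maps $(\mathbf X,K)$ to messages $S_j\in[M_j]$, $j\in[L]$. The receiver displays $\mathbf Y_j=\phi_j(S^j,K,\Theta)$, where its private randomness $\Theta$ is independent of $(\mathbf X,K,S^L)$.

**Definition 2.** A tuple $(R^L,D^L,R_{\rm c})$ is *achievable* if, for every $\varepsilon>0$, there is a code such that, for all $j\in[L]$,
$$
\frac1n\log(M_1\cdots M_j)\le R_j+\varepsilon,\qquad \frac1n\log M_{\rm c}\le R_{\rm c}+\varepsilon,\qquad \mathbb E\,\Delta^{(n)}(\mathbf X,\mathbf Y_j)\le D_j+\varepsilon, \tag{1}
$$
and
$$
(\mathbf Y^{j-1},\mathbf Y_j)\overset{d}{=}(\mathbf Y^{j-1},\mathbf X). \tag{2}
$$
The value $R_{\rm c}=\infty$ is allowed. Given $(R^L,D^L)$, let $R_{\rm c}^*$ be the infimum of the finite achievable seed rates, with $\inf\emptyset=\infty$.

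The rates $R_j$ are cumulative, and (2) must hold exactly. A viewer *without memory*, as in [1], imposes only $\mathbf Y_j\overset{d}{=}\mathbf X$. We denote the minimum seed rate for that viewer by $R_{\rm c}^\circ$.

## III. Main Results

Consider a real source with finite variance and finite differential entropy. Let $\sigma^2:=e^{2h(X)}/(2\pi e)$, which is the variance when the source is Gaussian. Fix $0<R_1<\dots<R_L$, and put $a_0:=\sigma^2$ and $a_j:=\sigma^2e^{-2R_j}$. We consider targets satisfying
$$
0<D_j\le 2a_j,\qquad j\in[L]. \tag{3}
$$
For $N>a_j$, define the nondecreasing functions
$$
g_j(N):=D_j-\frac{D_j^2}{4N},\qquad b_j(N):=D_j-a_j-\frac{(a_j-D_j/2)^2}{N-a_j}. \tag{4}
$$
They satisfy
$$
N\big(N-g_j(N)\big)=(N-a_j)\big(N-b_j(N)\big)=(N-D_j/2)^2. \tag{5}
$$
By (3)–(5), we have $g_j(N)\le N$ and $b_j(N)\le a_j$. Moreover, $b_j(N)>0$ if and only if $g_j(N)>a_j$.

Let $\mathcal N$ be the set of sequences $(N_0,\dots,N_L)$ such that $N_0=\sigma^2$, $N_L=a_L$, and
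$$
a_j\le N_j\le g_j(N_{j-1}),\qquad b_j(N_{j-1})>0,\qquad j\in[L].
$$
Define
$$
\Psi:=\inf_{\mathcal N}\sum_{j=1}^L\frac12\log\frac{N_j}{b_j(N_{j-1})}
=\inf_{\mathcal N}\sum_{j=1}^L\frac12\log\frac{N_{j-1}}{b_j(N_{j-1})}-R_L. \tag{6}
$$
The two expressions agree by telescoping.

**Theorem 1.** *Under (3), every real source with finite variance and finite differential entropy satisfies $R_{\rm c}^*\ge\Psi$. If the source is Gaussian, then*
$$
R_{\rm c}^*=\Psi .
$$

Section V contains the proof. Three remarks help to interpret the result.

Firstly, the variables in (6) describe what each party knows. In the code that we construct, $a_j$ is the receiver's residual variance about the source after stage $j$, and $N_j$ is the residual variance left to the viewer. The receiver adds private noise of variance $b_j(N_{j-1})$. The choice $N_j=a_j$ concedes the whole current codeword to the viewer. The choice $N_j=g_j(N_{j-1})$ concedes no further layer of it. Hiding costs seed now, but makes the next stage easier. Section IV shows that both extremes can be strictly suboptimal.

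Secondly, the case $L=1$ is Wagner's Gaussian formula [5, Prop. 1]. Thus stage $j$ alone would need the seed rate
$$
r_j:=\frac12\log\frac{a_j}{b_j(\sigma^2)},
$$
where $r_j:=\infty$ if $b_j(\sigma^2)\le0$.

Thirdly, if $D_j=2a_j$ for all $j$, then $N_j=a_j$ gives $\Psi=0$. Condition (3) therefore covers exactly the targets that are nowhere worse than this baseline. We do not determine $R_{\rm c}^*$ when some targets lie above the baseline and others below it.

**Corollary 2.** *For a Gaussian source under (3),*
$$
R_{\rm c}^\circ=\max_{j\in[L]}r_j,\qquad\text{whereas}\qquad R_{\rm c}^*\ge\sum_{j\in[L]}r_j .
$$

So a seed can be reused against a viewer without memory, but a viewer with memory uses it up. The next result shows that the Gaussian formula is universal at high resolution.

**Theorem 3.** *Fix $\alpha_1<\dots<\alpha_L$ and $\lambda_1,\dots,\lambda_L\in(1,2]$. Let $R_j=R+\alpha_j$ and $D_j=\lambda_ja_j$. As $R\to\infty$, the value $\Psi$ decreases to a limit $\Psi_\infty\in[0,\infty]$ that does not depend on the source. For every real source with finite variance and finite differential entropy, $R_{\rm c}^*\to\Psi_\infty$.*

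For a finite source, let $\mathsf R(D)$ be the point-to-point RDP function. It is the minimum of $I(X;Y)$ subject to $Y\overset{d}{=}X$ and $\mathbb E\Delta(X,Y)\le D$.

**Theorem 4.** *Let the source alphabet be finite, and let $R_1\le\dots\le R_L$.*

*(i) The tuple $(R^L,D^L,\infty)$ is achievable if and only if some $P_{Y^L|X}$ satisfies, for all $j\in[L]$,*
$$
(Y^{j-1},Y_j)\overset{d}{=}(Y^{j-1},X),\qquad I(X;Y^j)\le R_j,\qquad \mathbb E\Delta(X,Y_j)\le D_j. \tag{7}
$$

*(ii) Let $L=2$ and $\Delta(x,x)=0$ for all $x$. If $D_1>D_2>0$ and $\mathsf R(D_1)>0$, then the rates $R_j=\mathsf R(D_j)$ are not achievable, even with $R_{\rm c}=\infty$.*

*(iii) If $(R^L,D^L,\infty)$ is achievable, then the same rates are achievable with $R_{\rm c}=0$ and distortions $D_j+e_j$, where $e_j\ge0$ and $\sum_j e_j^2\le\Delta_{\max}^2R_L/2$.*

Part (i) is the fixed-length block counterpart, for a static source, of the information region in [9]. We need it for the other two parts. Part (ii) applies in particular to the Bernoulli source of [1, Sec. IV]. By part (iii), giving up an unlimited seed raises the distortion by more than $\eta$ at no more than $\Delta_{\max}^2R_L/(2\eta^2)$ stages, however large $L$ is.

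Corollary 2 and Theorems 3 and 4 are proved in Appendices C, D and E.

## IV. Numerical Example

Take a standard Gaussian source and two stages, with cumulative rates of one and two bits. Then $a_1=1/4$ and $a_2=1/16$. Let $D_1=2a_1$ and $D_2=1.1\,a_2$. The objective in (6) becomes
$$
\frac12\log\frac{N_1}{4\,b_2(N_1)},\qquad b_2(N)=\frac1{160}-\frac{(9/320)^2}{N-1/16},\qquad \frac14\le N_1\le\frac7{16}.
$$
Its unique minimizer is the interior point $N_1=11/32$, and the minimum is $\log 5$.

| Viewer and scheme | Seed rate (bits) |
|---|---|
| Without memory, optimal | 1.766 |
| With memory, first codeword conceded ($N_1=1/4$) | 2.472 |
| With memory, first codeword hidden ($N_1=7/16$) | 2.362 |
| With memory, optimal ($N_1=11/32$) | 2.322 |

Here $r_1=0$, so the preview needs no seed on its own. Displaying it still raises the required seed rate by more than half a bit.

For many thin layers, the optimization has a closed-form limit.

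**Corollary 5.** *Fix $R>0$ and $\theta>0$. For a Gaussian source, let $R_j=jR/L$ and $D_j=2(1-\theta/L)a_j$. Then*
$$
\lim_{L\to\infty}R_{\rm c}^*=
\begin{cases}
\theta+\dfrac{\theta^2}{4R}, & \theta\le 2R,\\[2mm]
2\theta-R, & \theta\ge 2R.
\end{cases}
$$

The proof is in Appendix C. A fixed seed rate thus buys a uniform relative improvement over the baseline of order only $1/L$. The behavior changes at seed rate $3R$. Below it, conceding every codeword is asymptotically optimal. Above it, partial hiding is strictly better.

## V. Proof of Theorem 1

Section V-A states an inner bound for general sources and evaluates it for the Gaussian source. Section V-B proves the inner bound, and Section V-C proves the converse.

### A. General Result and Specialization

The code has $\Lambda$ layers, possibly more than the number of stages. At stage $j$, the receiver knows the first $\ell_j$ layers. We arrange for the displayed block to pass the viewer's test, in the limit, even if the first $p_j$ layers are handed to the viewer.

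**Lemma 6.** *Let $(X,V^\Lambda,Y^L)$ be jointly distributed, with $X\sim P_X$ and each $V_\ell$ finite-valued or real. Fix integers $0\le\ell_1\le\dots\le\ell_L=\Lambda$ and $p_1,\dots,p_L\in\{0,\dots,\Lambda\}$. Fix finite numbers $0=m_0\le\dots\le m_\Lambda$ and $0=c_0\le\dots\le c_\Lambda$, and put $w_\ell:=m_\ell+c_\ell$. Suppose that, for every $j\in[L]$:*

*(a) $Y_j-(V^{\ell_j},Y^{j-1})-(X,V^\Lambda)$ is a Markov chain;*

*(b) $(V^{p_j},Y^{j-1},Y_j)\overset{d}{=}(V^{p_j},Y^{j-1},X)$;*

*(c) $m_\ell\ge I(X;V^\ell)$ for all $\ell$;*

*(d) for all $\ell>p_j$,*
$$
w_\ell-w_{p_j}\ge\max\big\{I(V^\ell;Y^{j-1},Y_j|V^{p_j}),\ I(V^\ell;Y^{j-1},X|V^{p_j})\big\}.
$$

*Then the tuple with $R_j=m_{\ell_j}$, $D_j=\mathbb E\Delta(X,Y_j)$ and $R_{\rm c}=c_\Lambda$ is achievable. If (b) and (d) are assumed only with $Y^{j-1}$ deleted, the tuple is achievable for a viewer without memory.*

We now derive the achievability part of Theorem 1. Let $X$ be Gaussian with variance $\sigma^2$ and, without loss of generality, mean zero. Fix a sequence in $\mathcal N$, and abbreviate $b_j:=b_j(N_{j-1})\in(0,a_j]$.

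*1) The joint distribution.* Let $B$ be a standard Brownian motion, and let $Z_1,\dots,Z_L$ be independent standard Gaussian variables, independent of $B$. Put $X:=B(\sigma^2)$ and $t_j:=\sigma^2-a_j$.

We construct $Y_j$ and times $0=u_0\le u_1\le\dots\le u_L$ recursively, with $u_j\le t_j$. Let $\mathcal G_j$ be generated by $Y^j$ and the path $B[0,u_j]$, and let $\mu_j:=\mathbb E[X|\mathcal G_j]$. We maintain
$$
\operatorname{Var}(X|\mathcal G_j)=N_j, \tag{8}
$$
which holds for $j=0$. Given the first $j-1$ stages, set
$$
Y_j:=\mu_{j-1}+\beta_j\big(B(t_j)-\mu_{j-1}\big)+\sqrt{b_j}\,Z_j,\qquad \beta_j:=\frac{N_{j-1}-D_j/2}{N_{j-1}-a_j}. \tag{9}
$$
Condition (3) gives $\beta_j\ge1$.

The increment $X-B(t_j)$ has variance $a_j$ and is independent of $(B[0,t_j],Z^L)$. Hence, given $\mathcal G_{j-1}$, the variable $B(t_j)$ has mean $\mu_{j-1}$ and variance $N_{j-1}-a_j$. By (5), given $\mathcal G_{j-1}$, the variables $X$ and $Y_j$ are jointly Gaussian with common mean $\mu_{j-1}$, common variance $N_{j-1}$, and covariance $N_{j-1}-D_j/2$. It follows that
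$$
\mathbb E(X-Y_j)^2=D_j,\qquad \operatorname{Var}(X|\mathcal G_{j-1},Y_j)=g_j(N_{j-1}).
$$

Consider the function $u\mapsto\operatorname{Var}(X|B[0,u],Y^j)$ on $[u_{j-1},t_j]$. It is a Schur complement in the covariance matrix of $(X,Y^j)$ given $B[0,u]$. That matrix is continuous in $u$, and its $Y^j$ block is nonsingular because every $b_i$ is positive. So the function is continuous. Its values at the two endpoints are $g_j(N_{j-1})$ and $a_j$, and we can therefore choose $u_j$ to satisfy (8). For $j=L$ we take $u_L=t_L$.

*2) The layers.* List the distinct numbers among $u_0,\dots,u_L,t_1,\dots,t_L$ as $0=\tau_0<\dots<\tau_\Lambda=t_L$. Put $V_\ell:=B(\tau_\ell)-B(\tau_{\ell-1})$. Define $\ell_j$ and $p_j$ by $\tau_{\ell_j}=t_j$ and $\tau_{p_j}=u_{j-1}$, and let $p_{L+1}:=\Lambda$.

Since $\mathbb E[B(t)|B[0,u]]=B(\min\{t,u\})$, induction on $j$ shows that $\mu_{j-1}$ is a linear function of $(V^{p_j},Y^{j-1})$. Thus (9) gives (a). Condition (b) holds because $X$ and $Y_j$ have the same distribution given $\mathcal G_{j-1}$.

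*3) The rates.* Put $m_\ell:=I(X;V^\ell)$. Then (c) holds and $m_{\ell_j}=R_j$. Each layer $\ell$ satisfies $p_k<\ell\le p_{k+1}$ for exactly one $k\in[L]$. Starting from $w_0=0$, set
$$
w_\ell-w_{\ell-1}:=I(V_\ell;Y^k|V^{\ell-1}). \tag{10}
$$
We claim that
$$
I(V_\ell;Y^k|V^{\ell-1})\ge I(V_\ell;Y^{k-1},X|V^{\ell-1}). \tag{11}
$$
Given $(V^{\ell-1},Y^{k-1})$, the mean $\mu_{k-1}$ is known, because $\ell-1\ge p_k$. Observing $Y_k$ is then equivalent to observing $B(t_k)$ in Gaussian noise of variance $b_k/\beta_k^2\le a_k$. Observing $X$ amounts to observing $B(t_k)$ in Gaussian noise of variance $a_k$. Each noise is independent of $(V^{\ell_k},Y^{k-1})$, and $\ell\le p_{k+1}\le\ell_k$. Data processing gives (11).

If $\ell>p_j$, then $k\ge j$. Hence (10) and (11) give
$$
w_\ell-w_{\ell-1}\ge\max\big\{I(V_\ell;Y^j|V^{\ell-1}),\ I(V_\ell;Y^{j-1},X|V^{\ell-1})\big\}.
$$
Summing over layers proves (d). The case $j=1$ gives $w_\ell-w_{\ell-1}\ge m_\ell-m_{\ell-1}$, so $c_\ell:=w_\ell-m_\ell$ is nondecreasing, as required.

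Finally, the chain rule and telescoping yield
$$
\begin{aligned}
w_\Lambda&=\sum_{k=1}^L\big[h(Y^k|V^{p_k})-h(Y^k|V^{p_{k+1}})\big]\\
&=\sum_{k=1}^L h(Y_k|Y^{k-1},V^{p_k})-h(Y^L|V^\Lambda)
=\sum_{k=1}^L\frac12\log\frac{N_{k-1}}{b_k}.
\end{aligned}
$$
So $c_\Lambda=w_\Lambda-R_L$ is the objective in (6). Lemma 6 gives $R_{\rm c}^*\le\Psi$.

### B. Achievability Proof of Lemma 6

We use a likelihood encoder [12] and a final correction by maximal coupling, as in [4], [5] and [1]. Here the correction is made conditionally on the displayed history.

A *random tree codebook* is a rooted tree of depth $\Lambda$ in which all nodes of a given depth have equally many children. Each node at depth $\ell$ carries a block $\mathbf V_\ell$ drawn from $P^n_{V_\ell|V^{\ell-1}}$ given the blocks of its ancestors. The draws at each depth are conditionally independent given the previous depths. The following form of superposition soft covering [12], [13] is proved in Appendix A.

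**Lemma 7.** *Let $O$ be jointly distributed with $V^\Lambda$. Fix a node at depth $p$, with path $\mathbf V^p$, and let it have $J_\ell$ descendants at depth $\ell$. Suppose that $\liminf_n\frac1n\log J_\ell>I(V^\ell;O|V^p)$ for every $\ell>p$. Choose a leaf below this node uniformly, and pass its path through $P^n_{O|V^\Lambda}$. Then the TV distance between the output distribution and $P^n_{O|V^p}(\cdot|\mathbf V^p)$ tends to zero in expectation over the codebook.*

*1) Existence of a good deterministic codebook.* Fix $\eta>0$. Index the children of each node at depth $\ell-1$ by a pair consisting of

- a message index with $\lceil e^{n(m_\ell-m_{\ell-1}+\eta)}\rceil$ values, and
- a seed index with $\lceil e^{n(c_\ell-c_{\ell-1})}\rceil$ values.

The seed $K$ consists of all $\Lambda$ seed indices. The message $S_j$ consists of the message indices of the layers $\ell_{j-1}<\ell\le\ell_j$, where $\ell_0:=0$.

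For a fixed codebook, define an auxiliary distribution $Q$. Under $Q$, the indices $(K,S^L)$ are uniform, and $(\mathbf X,\tilde{\mathbf Y}^L)$ is obtained by passing the selected path through $P^n_{XY^L|V^\Lambda}$. By (a), the single-letter channel factors as
$$
P_{X|V^\Lambda}\prod_{j=1}^L P_{Y_j|V^{\ell_j}Y^{j-1}}.
$$
The receiver can therefore generate $\tilde{\mathbf Y}_j$ at stage $j$.

The actual code uses this receiver together with the encoder $Q_{S^L|\mathbf XK}$. Let $P$ be the resulting distribution. Since $P$ and $Q$ share their conditional distribution given $(\mathbf X,K)$,
$$
\|P-Q\|_{\rm TV}=\frac1{M_{\rm c}}\sum_{k}\big\|Q_{\mathbf X|K=k}-P_X^n\big\|_{\rm TV}.
$$

The following quantities tend to zero in expectation over the codebook.

- The distance $\|P-Q\|_{\rm TV}$. This follows from (c) and Lemma 7, applied with $p=0$ and $O=X$ to the subtree selected by $K=k$.
- For each $j$, the TV distance between the $Q$-distributions of $(\tilde{\mathbf Y}^{j-1},\tilde{\mathbf Y}_j)$ and $(\tilde{\mathbf Y}^{j-1},\mathbf X)$. Condition on the node at depth $p_j$. By (d), Lemma 7 applies both to $O=(Y^{j-1},Y_j)$ and to $O=(Y^{j-1},X)$. By (b), the two approximating product distributions coincide.
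- For each $j$, the quantity $\mathbb E_Q\min\{1,|\Delta^{(n)}(\mathbf X,\tilde{\mathbf Y}_j)-D_j|\}$. After averaging $Q$ over the codebook, the coordinates of $(\mathbf X,\tilde{\mathbf Y}_j)$ are i.i.d., so the law of large numbers applies.

Choose deterministic codebooks along which the sum of these quantities tends to zero. Then the TV distances in the second item also vanish under $P$, and $\Delta^{(n)}(\mathbf X,\tilde{\mathbf Y}_j)\to D_j$ in $P$-probability.

*2) Exact perception and final steps.* The receiver keeps the blocks $\tilde{\mathbf Y}_j$ internally and displays corrected versions. Suppose that $\mathbf Y^{j-1}$ has been defined and that $\Pr\{\mathbf Y^{j-1}\ne\tilde{\mathbf Y}^{j-1}\}\to0$. Then the TV distance $\delta_n$ between the distributions of $(\mathbf Y^{j-1},\tilde{\mathbf Y}_j)$ and $(\mathbf Y^{j-1},\mathbf X)$ tends to zero.

For each value of $\mathbf Y^{j-1}$, take a maximal coupling of the conditional distributions of $\tilde{\mathbf Y}_j$ and $\mathbf X$. The receiver obtains $\mathbf Y_j$ by passing $\tilde{\mathbf Y}_j$ through the kernel of this coupling, using fresh private randomness. Then (2) holds exactly at stage $j$, and $\Pr\{\mathbf Y_j\ne\tilde{\mathbf Y}_j\}=\delta_n$. The earlier stages are unaffected, so the induction continues.

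It follows that $\Delta^{(n)}(\mathbf X,\mathbf Y_j)\to D_j$ in probability. These variables are uniformly integrable. This is clear for bounded $\Delta$. For squared error they are at most $2(|\mathbf X|^2+|\mathbf Y_j|^2)/n$, where $\mathbf Y_j\overset{d}{=}\mathbf X$ and $|\mathbf X|^2/n$ converges in $L^1$. Hence the expected distortions converge to $D_j$. Since $\eta$ is arbitrary, the tuple is achievable.

For a viewer without memory, delete the history from the second item above and from the correction step. The rest of the argument is unchanged. ∎

### C. Converse Proof of Theorem 1

Given the viewer's history, the source need be neither Gaussian nor memoryless. We therefore need inequalities that depend only on its conditional entropy.

**Lemma 8.** *Let $\mathbf X,\mathbf Y\in\mathbb R^n$ be square-integrable, and let $T$ be a random vector with $\mathsf N(\mathbf X|T)=\mathsf N(\mathbf Y|T)=N>0$. Put $D:=\frac1n\mathbb E|\mathbf X-\mathbf Y|^2$. Then*
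$$
N-\frac D2\le\sqrt{N\big(N-\mathsf N(\mathbf X|\mathbf Y,T)\big)}. \tag{12}
$$
*If $U$ is finite-valued and $\mathbf X-(T,U)-\mathbf Y$ is a Markov chain, then also*
$$
N-\frac D2\le\sqrt{\big(N-\mathsf N(\mathbf X|T,U)\big)\big(N-\mathsf N(\mathbf Y|T,U)\big)}. \tag{13}
$$

The proof is in Appendix B. Inequality (12) is a form of Nelson's hypercontractivity theorem [14]. To obtain (13), we recouple $\mathbf X$ and $\mathbf Y$ by transporting correlated Gaussian vectors. This use of Brenier maps follows the method of Barthe [16], and related information-constrained coupling inequalities appear in [17] and [18]. Gaussian extremality for self-couplings under a covariance constraint is studied in [19].

Let $R_{\rm c}<\infty$ be achievable. Take a code satisfying (1) and (2), put $W_j:=(K,S^j)$, and define
$$
N_j':=\mathsf N(\mathbf X|\mathbf Y^j),\qquad a_j':=\mathsf N(\mathbf X|W_j),\qquad b_j':=\mathsf N(\mathbf Y_j|\mathbf Y^{j-1},W_j).
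$$
We have $I(\mathbf X;W_j)=I(\mathbf X;S^j|K)\le n(R_j+\varepsilon)$, and $\mathbf X-W_j-\mathbf Y^j$ is a Markov chain. Therefore
$$
a_je^{-2\varepsilon}\le a_j'\le N_j'\le N_0'=\sigma^2,\qquad \mathsf N(\mathbf X|\mathbf Y^{j-1},W_j)=a_j'. \tag{14}
$$
By (2), $\mathsf N(\mathbf Y_j|\mathbf Y^{j-1})=N_{j-1}'$. Consequently,
$$
\begin{aligned}
R_L+R_{\rm c}+2\varepsilon&\ge\frac1nI(W_L;\mathbf Y^L)\\
&\ge\frac1n\sum_{j=1}^LI(W_j;\mathbf Y_j|\mathbf Y^{j-1})
=\sum_{j=1}^L\frac12\log\frac{N_{j-1}'}{b_j'}.
\end{aligned} \tag{15}
$$
Apply Lemma 8 to $(\mathbf X,\mathbf Y_j)$ with $T=\mathbf Y^{j-1}$ and $U=W_j$. This gives
$$
N_{j-1}'-\frac{D_j+\varepsilon}2\le\min\Big\{\sqrt{N_{j-1}'(N_{j-1}'-N_j')},\ \sqrt{(N_{j-1}'-a_j')(N_{j-1}'-b_j')}\Big\}. \tag{16}
$$

Every term of the last sum in (15) is nonnegative. So (14) and (15) keep all the primed quantities in a compact subset of $(0,\infty)$ as $\varepsilon\to0$. Pass to a subsequence along which they converge, and write $N_j$ and $\bar b_j$ for the limits of $N_j'$ and $b_j'$.

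By (14) and (3), we have $N_{j-1}\ge a_{j-1}>a_j\ge D_j/2$. The left side of (16) thus has a positive limit, and we may square. Comparing with (5), we obtain
$$
a_j\le N_j\le g_j(N_{j-1}),\qquad 0<\bar b_j\le b_j(N_{j-1}).
$$
Hence $(N_0,\dots,N_{L-1},a_L)\in\mathcal N$. The limit of (15) gives
$$
R_{\rm c}\ge\sum_{j=1}^L\frac12\log\frac{N_{j-1}}{b_j(N_{j-1})}-R_L\ge\Psi .
$$
This completes the proof of Theorem 1. ∎

## VI. Conclusion

We studied SR under perfect perception for a viewer who remembers earlier reconstructions. For Gaussian sources and targets at or below the 3 dB baseline, we found the exact seed rate for any number of stages. It is at least the sum of the single-stage costs, whereas a viewer without memory imposes only their maximum. The formula extends at high resolution to real sources with finite variance and finite differential entropy. Two problems remain open: Gaussian targets that lie above the baseline at some stages and below it at others, and the limited-seed region for finite sources.

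## Appendix

### A. Proof of Lemma 7

For $\ell>p$, let $f_\ell$ be the density of $P^n_{O|V^\ell}$ with respect to $P^n_{O|V^p}$. It exists because the mutual informations are finite. Choose $\eta'>0$ so small that the thresholds $\kappa_\ell:=\exp\{n(I(V^\ell;O|V^p)+\eta')\}$ satisfy $\kappa_\ell/J_\ell\to0$.

Draw $\mathbf O$ from $P^n_{O|V^p}(\cdot|\mathbf V^p)$, conditionally independently of the subtree. The expected TV distance equals $\frac12\mathbb E|\bar f-1|$, where $\bar f$ is the average of $f_\Lambda$ over the leaves of the subtree.

For each leaf, put
$$
f':=f_\Lambda\prod_{\ell>p}\mathbb 1\{f_\ell\le\kappa_\ell\}.
$$
Then $\mathbb E[f_\Lambda-f']$ is the probability under $P^n_{V^\Lambda O}$ that some $f_\ell$ exceeds $\kappa_\ell$. It tends to zero by the law of large numbers.

Condition on $(\mathbf V^p,\mathbf O)$. Two leaves whose last common node is at depth $p$ have independent values of $f'$. For $\ell>p$, the ordered pairs whose last common node is at depth $\ell$ form a fraction at most $1/J_\ell$ of all pairs. Their values of $f'$ are conditionally independent given the common path, and
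$$
\mathbb E[f'|\mathbf V^\ell,\mathbf O]\le f_\ell\,\mathbb 1\{f_\ell\le\kappa_\ell\}.
$$
The expected product for such a pair is therefore at most $\kappa_\ell\,\mathbb Ef_\ell=\kappa_\ell$.

So the expected conditional variance of the average of $f'$ is at most $\sum_{\ell>p}\kappa_\ell/J_\ell$. Since $\mathbb E[f_\Lambda|\mathbf V^p,\mathbf O]=1$, we conclude that
$$
\mathbb E|\bar f-1|\le2\,\mathbb E[f_\Lambda-f']+\Big(\sum_{\ell>p}\frac{\kappa_\ell}{J_\ell}\Big)^{1/2}\to0 .\qquad∎
$$

### B. Proof of Lemma 8

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^n$. For $\rho\in[0,1)$, let $\gamma_\rho$ be the distribution of a jointly Gaussian pair $(\mathbf G,\mathbf G')$ with marginals $\gamma$ and cross-covariance $\rho I$.

*1) Proof of (12).* Nelson's theorem [14] states that
$$
\mathbb E[f_1(\mathbf G)f_2(\mathbf G')]\le\|f_1\|_{L^{1+\rho}(\gamma)}\|f_2\|_{L^{1+\rho}(\gamma)}
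$$
for nonnegative $f_1,f_2$. Let $\pi$ have marginals $\pi_1,\pi_2$ with finite relative entropy with respect to $\gamma$. Take $f_i=(d\pi_i/d\gamma)^{1/(1+\rho)}$ in the Donsker–Varadhan formula. This gives the usual entropic form (cf. [15])
$$
(1+\rho)\,\mathrm{KL}(\pi\|\gamma_\rho)\ge\mathrm{KL}(\pi_1\|\gamma)+\mathrm{KL}(\pi_2\|\gamma). \tag{17}
$$

By scaling, assume $N=1$. Put $\iota:=\frac1nI(\mathbf X;\mathbf Y|T)$, so that $\mathsf N(\mathbf X|\mathbf Y,T)=e^{-2\iota}$. The claim is trivial if $\iota=\infty$ or $D\ge2$, so assume otherwise.

Apply (17) to the conditional distribution of $(\mathbf X,\mathbf Y)$ given $T$, average over $T$, and divide by $n(1+\rho)$. With $s:=\frac1n\mathbb E(|\mathbf X|^2+|\mathbf Y|^2)$, the result is
$$
\iota-1+\frac12\log(1-\rho^2)+\frac{s}{2(1+\rho)}+\frac{\rho D}{2(1-\rho^2)}\ \ge\ \frac{s/2-1}{1+\rho}.
$$
The terms in $s$ cancel, leaving
$$
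\iota\ge-\frac12\log(1-\rho^2)+\frac{\rho\,\big(2(1-\rho)-D\big)}{2(1-\rho^2)}.
$$
The last term is nonnegative for $\rho<1-D/2$. Letting $\rho\uparrow1-D/2$ gives $e^{-2\iota}\le1-(1-D/2)^2$, which is (12).

*2) A coupling estimate.* Let $\nu_1,\nu_2$ be densities on $\mathbb R^n$ with finite second moments and finite entropies. Let $F_i=\nabla\varphi_i$, with $\varphi_i$ convex, be the Brenier map that sends $\gamma$ to $\nu_i$. Put
$$
k(\rho):=\mathbb E_{\gamma_\rho}\langle F_1(\mathbf G),F_2(\mathbf G')\rangle .
$$
We show that
$$
k(\rho)-k(0)\ge n\rho\sqrt{\mathsf N(\nu_1)\mathsf N(\nu_2)}. \tag{18}
$$

By Alexandrov's theorem, $F_i$ has a positive semidefinite derivative $A_i$ almost everywhere. McCann's change-of-variables theorem [20] gives $\gamma(x)=\nu_i(F_i(x))\det A_i(x)$ almost everywhere. Hence
$$
\mathbb E\log\det A_i(\mathbf G)=h(\nu_i)-h(\gamma)=\frac n2\log\mathsf N(\nu_i). \tag{19}
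$$

For $0<\rho<1$, let $\mathsf Pf(x):=\mathbb Ef(\sqrt\rho\,x+\sqrt{1-\rho}\,\mathbf G)$. This operator preserves integrals against $\gamma$. Let $F_{i,r}$ be the Hermite component of $F_i$ of degree $r$. Then $k(\rho)=\sum_r\rho^r\langle F_{1,r},F_{2,r}\rangle_{L^2(\gamma)}$ and $\mathsf PF_i=\sum_r\rho^{r/2}F_{i,r}$. Therefore
$$
\rho\,k'(\rho)=\mathbb E\operatorname{tr}\big(\nabla\mathsf PF_1(\mathbf G)\,\nabla\mathsf PF_2(\mathbf G)\big),
$$
where the Jacobians are symmetric because $\mathsf PF_i$ is a gradient.

By convexity, the difference quotients $\langle v,F_i(y+tv)-F_i(y)\rangle/t$ are nonnegative. Fatou's lemma then gives $\nabla\mathsf PF_i\succeq\sqrt\rho\,\mathsf PA_i$.

For positive semidefinite matrices, $\operatorname{tr}(AA')\ge n(\det A\det A')^{1/n}$. Also, concavity gives $\log\det\mathsf PA_i\ge\mathsf P\log\det A_i$. Combining these facts with Jensen's inequality and (19), we obtain
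$$
k'(\rho)\ge n\,\mathbb E\exp\Big(\frac1n\sum_{i=1}^2(\mathsf P\log\det A_i)(\mathbf G)\Big)\ge n\sqrt{\mathsf N(\nu_1)\mathsf N(\nu_2)}.
$$
Integration proves (18).

*3) Proof of (13).* Write $a:=\mathsf N(\mathbf X|T,U)$ and $b:=\mathsf N(\mathbf Y|T,U)$. Both lie in $(0,N]$, because $U$ is finite-valued. By symmetry, assume $b\le a$.

For almost every value of $(T,U)$, the conditional distributions of $\mathbf X$ and $\mathbf Y$ satisfy the assumptions of step 2. Their Brenier maps can be chosen measurably in $(T,U)$, by measurable selection of optimal plans [21, Cor. 5.22]. Apply these maps to a pair $(\mathbf G,\mathbf G')\sim\gamma_\rho$ that is independent of $(T,U)$, and call the results $\tilde{\mathbf X}$ and $\tilde{\mathbf Y}$. Then
$$
(T,U,\tilde{\mathbf X})\overset{d}{=}(T,U,\mathbf X),\qquad (T,U,\tilde{\mathbf Y})\overset{d}{=}(T,U,\mathbf Y).
$$

By the Markov assumption, $\rho=0$ reproduces the original joint distribution. Applying (18) conditionally, and then Jensen's inequality over $(T,U)$, gives
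$$
\frac1n\mathbb E|\tilde{\mathbf X}-\tilde{\mathbf Y}|^2\le D-2\rho\sqrt{ab}.
$$
Data processing gives $I(\tilde{\mathbf X};\tilde{\mathbf Y}|T,U)\le-\frac n2\log(1-\rho^2)$. Thus
$$
\mathsf N(\tilde{\mathbf X}|\tilde{\mathbf Y},T)\ge\mathsf N(\tilde{\mathbf X}|\tilde{\mathbf Y},T,U)\ge a(1-\rho^2).
$$
Inequality (12), applied to $(\tilde{\mathbf X},\tilde{\mathbf Y},T)$, now yields
$$
N-\frac D2\le\sqrt{N(N-a+a\rho^2)}-\rho\sqrt{ab}.
$$
By continuity, this holds for all $\rho\in[0,1]$. If $a=N$, take $\rho=0$. Otherwise take $\rho^2=\frac{b(N-a)}{a(N-b)}$, which is at most one because $b\le a$. In both cases the right side equals $\sqrt{(N-a)(N-b)}$. ∎

### C. Proofs of Corollaries 2 and 5

*1) Corollary 2.* Every sequence in $\mathcal N$ has $N_j\ge a_j$ and $N_{j-1}\le\sigma^2$. Since $b_j$ is nondecreasing, the $j$-th term of the first sum in (6) is at least $r_j$. Hence $R_{\rm c}^*\ge\sum_jr_j$.

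For a viewer without memory, stage $j$ on its own is a one-stage code. Theorem 1 with $L=1$ gives $R_{\rm c}^\circ\ge\max_jr_j$.

For the reverse inequality, assume that this maximum is finite. In the notation of Section V-A, let
$$
V_j:=B(t_j)-B(t_{j-1}),\qquad Y_j:=\beta_jB(t_j)+\sqrt{b_j(\sigma^2)}\,Z_j,
$$
where now $\beta_j:=(\sigma^2-D_j/2)/(\sigma^2-a_j)\ge1$. Then $Y_j\overset{d}{=}X$ and $\mathbb E(X-Y_j)^2=D_j$. For $\ell\le j$,
$$
I(V^\ell;Y_j)-R_\ell=\frac12\log\frac{\sigma^2-t_\ell}{\sigma^2-\beta_j^2t_\ell}\le r_j,
$$
because the ratio is nondecreasing in $t_\ell$ and equality holds at $\ell=j$. For $\ell>j$, we have $I(V^\ell;Y_j)=I(V^j;Y_j)\le R_\ell+r_j$. The last sentence of Lemma 6 thus applies with $\ell_j=j$, $p_j=0$, $m_\ell=R_\ell$ and $c_\ell=\max_jr_j$ for $\ell\ge1$. ∎

*2) Corollary 5.* Put $\epsilon:=\theta/L$ and $\delta:=R/L$, and assume $L>2\theta$. Write $N_{j-1}=a_j(1+x_j)$. By (5), the $j$-th term of the second sum in (6) is $-\frac12\log(1-q(x_j))$, where
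$$
q(x):=\frac{(x+\epsilon)^2}{x(1+x)}.
$$
The constraint $N_{j-1}\ge a_{j-1}$ reads $x_j\ge x_{\min}:=e^{2\delta}-1$. The function $q$ decreases up to $\epsilon/(1-2\epsilon)$ and increases afterwards. So each term is at least its value at
$$
\bar x:=\max\{x_{\min},\ \epsilon/(1-2\epsilon)\}.
$$
Since $L\bar x\to\xi:=\max\{2R,\theta\}$, we obtain
$$
\liminf_{L\to\infty}\Psi\ge\frac{(\xi+\theta)^2}{2\xi}-R. \tag{20}
$$
The right side is the claimed limit.

For the upper bound, take $x_j:=\min\{\bar x,\ x_{\min}+(j-1)\delta\}$ and $N_L:=a_L$. Then $N_0=\sigma^2$ and $N_j\ge a_j$. All $x_j$ are of order $1/L$, uniformly in $j$, so $q(x_j)=O(1/L)$. For large $L$ this gives $b_j(N_{j-1})>0$, and in particular $N_L<g_L(N_{L-1})$. For $j<L$,
$$
\frac{N_j}{N_{j-1}}\le e^{-2\delta}(1+\delta)\le e^{-\delta},\qquad
\frac{g_j(N_{j-1})}{N_{j-1}}=1-\Big(\frac{x_j+\epsilon}{1+x_j}\Big)^2=1-O(L^{-2}).
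$$
The sequence therefore lies in $\mathcal N$ for large $L$. All but a bounded number of the $x_j$ equal $\bar x$, so its objective converges to the right side of (20). Theorem 1 completes the proof. ∎

### D. Proof of Theorem 3

Divide all $N_j$, $a_j$ and $D_j$ by $\sigma^2e^{-2R}$, which leaves $\Psi$ unchanged. The source then disappears from the optimization. The parameter $R$ enters only through $N_0=e^{2R}$, in the nondecreasing functions $g_1$ and $b_1$. So $\Psi$ decreases to a limit $\Psi_\infty$, and Theorem 1 gives $R_{\rm c}^*\ge\Psi_\infty$.

For the upper bound, assume $\Psi_\infty<\infty$ and fix $\eta>0$. Choose $R_0>-\alpha_1$ and a feasible sequence for $R=R_0$ whose objective is below $\Psi_\infty+\eta$.

We first create slack in the distortions. Replace each $\lambda_j$ by a slightly smaller $\lambda_j'$, and recursively replace $N_j$ by the minimum of $N_j$ and its new upper bound. The inequalities $g_j(N_{j-1})>a_j$ are strict. By continuity, the new sequence is feasible and its objective stays below $\Psi_\infty+\eta$.

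Section V-A then supplies variables $(G,V^\Lambda,\bar Y^L)$ that satisfy Lemma 6 for a standard Gaussian source $G$. Their rates are $R_0+\alpha_j$, their distortions are $\lambda_j'e^{-2(R_0+\alpha_j)}$, and their seed rate is below $\Psi_\infty+\eta$.

For $R>R_0$, let $V_0:=X+\sqrt v\,Z$, where $Z$ is an independent standard Gaussian variable and $v$ is chosen so that $I(X;V_0)=R-R_0$. Put $\zeta:=h(V_0)-h(X)\ge0$. Then
$$
v=\sigma^2e^{2\zeta-2(R-R_0)}.
$$
As $R\to\infty$, we have $v\to0$, because $I(X;V_0)\le\frac12\log(1+\operatorname{Var}(X)/v)$. Also $\zeta\to0$, since $h(X+\sqrt vZ)\to h(X)$ for sources with finite variance and finite differential entropy [22].

Let $F_{v_0}$ be the increasing map that sends the standard Gaussian distribution to $P_{X|V_0=v_0}$. It is injective, because this distribution has no atoms. The relative entropy of $P_{X|V_0=v_0}$ with respect to the Gaussian distribution with mean $v_0$ and variance $v$ has average
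$$
\frac12\log(2\pi ev)-h(X|V_0)=\zeta .
$$
Talagrand's inequality [23] bounds the squared quadratic Wasserstein distance to such a Gaussian by $2v$ times the relative entropy. The increasing coupling attains this distance. So, with $(G,V^\Lambda,\bar Y^L)$ taken independent of $V_0$,
$$
\mathbb E\big(F_{V_0}(G)-V_0-\sqrt v\,G\big)^2\le2v\zeta. \tag{21}
$$
The same bound holds with $\bar Y_j$ in place of $G$.

Realize the source as $X=F_{V_0}(G)$, and put $Y_j:=F_{V_0}(\bar Y_j)$. Add $V_0$ as a new first layer, with message rate $R-R_0$ and no seed, and concede it at every stage. Given $V_0$, the new variables are injective images of the Gaussian ones. Conditions (a)–(d) are therefore inherited, with rates $R+\alpha_j$ and the same seed rate.

By (21) and the triangle inequality,
$$
\sqrt{\mathbb E(X-Y_j)^2}\le e^{\zeta}\sqrt{\lambda_j'a_j}+2\sqrt{2v\zeta}.
$$
The ratio $v/a_j$ stays bounded and $\zeta\to0$. The distortion is thus at most $\lambda_ja_j$ for large $R$. Lemma 6 gives $\limsup_{R\to\infty} R_{\rm c}^*\le\Psi_\infty+\eta$. ∎

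### E. Proof of Theorem 4

We may assume that $P_X$ has full support.

*1) Part (i).* Given (7), apply Lemma 6 with $V_j=Y_j$, $\ell_j=j$, $p_j=0$ and $m_j=I(X;Y^j)$. Take $c_j=H(Y^L)$ for $j\ge1$. All four conditions hold.

Conversely, take a code satisfying (1) and (2), and let $J$ be an independent uniform coordinate. Write $(X,Y^L)$ for the $J$-th coordinate of $(\mathbf X,\mathbf Y^L)$. Since the source is memoryless,
$$
n(R_j+\varepsilon)\ge I(\mathbf X;S^j,K)\ge I(\mathbf X;\mathbf Y^j)\ge nI(X;Y^j).
$$
The distortion bounds and the identities (2) pass to this coordinate. Letting $\varepsilon\to0$ and using compactness gives (7).

*2) Part (ii).* Suppose that (7) holds with $R_j=\mathsf R(D_j)$. Then
$$
\mathsf R(D_2)\le I(X;Y_2)\le I(X;Y_1,Y_2)\le\mathsf R(D_2).
$$
So $I(X;Y_1|Y_2)=0$, and $P_{XY_2}$ attains $\mathsf R(D_2)$.

This coupling has no zero entry. Indeed, since $D_2>0$, some mixture of the identity coupling and the independent coupling is feasible and strictly positive. Moving towards it from a coupling with a zero entry increases $H(X,Y_2)$ with infinite initial slope. That would contradict optimality.

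The identity $(Y_1,Y_2)\overset{d}{=}(Y_1,X)$ gives $I(Y_1;Y_2)=I(Y_1;X)$. Expanding $I(Y_1;X,Y_2)$ in the two possible orders yields
$$
I(Y_1;Y_2|X)=I(Y_1;X|Y_2)=0.
$$
Hence $P_{Y_1|X=x}=P_{Y_1|Y_2=y}$ for all $x$ and $y$, so $Y_1$ is independent of $X$. This forces $\mathsf R(D_1)=0$, a contradiction.

*3) Part (iii).* Take $(X,Y^L)$ satisfying (7), and put $V_j:=Y_j$. Draw $Y_j'$ from $P_{X|V^{j-1}}$, using independent randomness for each $j$. Apply Lemma 6 to the outputs $Y_j'$, with $\ell_j=j$, $p_j=j-1$, $m_\ell=I(X;V^\ell)$ and $c_\ell=0$.

Given $V^{j-1}$, the variables $Y_1',\dots,Y_j'$ are independent of each other and of $(X,V^L)$. This gives (a) and (b). The two mutual informations in (d) equal $0$ and $m_\ell-m_{j-1}$, so (d) holds as well.

By (7), given $Y^{j-1}$, the distribution of $(X,Y_j')$ is the product of the marginals of $(X,Y_j)$. Pinsker's and Jensen's inequalities then give
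$$
\mathbb E\Delta(X,Y_j')\le D_j+e_j,\qquad e_j:=\Delta_{\max}\sqrt{I(X;Y_j|Y^{j-1})/2}.
$$
By the chain rule, $\sum_je_j^2=\Delta_{\max}^2I(X;Y^L)/2\le\Delta_{\max}^2R_L/2$. ∎
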